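# How Many Equivalence Queries Does Learning Take?

Claude

*Autonomous unpublished manuscript*

## Abstract

Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins proved that a class is learnable with polynomially many membership and proper equivalence queries if and only if it has polynomial certificates. We strengthen this characterization so that it gives the number of equivalence queries exactly. For every function $\kappa$, a polynomial-query learner can manage with $\kappa(c)$ counterexamples on each target $c$ if and only if the class has polynomial certificates of "height" $\kappa$. For Boolean classes with a known size bound, the optimum is an explicit rank, and neither randomness nor quantum membership queries lower it by even one. Any achievable constant bound can be met with an oracle in the polynomial hierarchy. In general, however, for circuit-described classes with $m$-bit representations, it is PSPACE-hard to tell whether $m^{\varepsilon}$ queries suffice or $m^{1-\varepsilon}$ counterexamples are needed.

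## 1 Introduction

In Angluin's model of exact learning [1], the two standard queries have very different costs. A membership query is a single experiment, while an equivalence query asks the teacher to examine an entire hypothesis. Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins [15], and independently Hegedüs [14], showed that polynomially many queries suffice exactly when the class has *polynomial certificates*. In this paper we refine certificates so that they also determine how many of these queries must be equivalence queries.

The theorem of [15] has been developed in several directions. Balcázar, Castro and Guijarro [3] extended it to other query protocols. Chase and Freitag [8] bounded the total number of queries by $O(qd)$, where $q$ is the certificate size and $d$ is the Littlestone dimension [17]. Hanneke, Livni and Moran [13] treated equivalence queries alone. Servedio and Gortler [23] and Castro [7] related quantum to classical query complexity. All these results determine the number of queries only up to a polynomial. On the computational side, Köbler and Lindner [16] lowered the oracle used in [15] from $\Sigma_4^p$ to $\Sigma_2^p$.

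Minimizing equivalence queries, given polynomially many membership queries, was studied by Bshouty, Goldman, Hancock and Matar [6] and by Balcázar, Díaz, Gavaldà and Watanabe [4]. They obtained tight bounds for particular classes. A general upper bound of $O(\log|\mathcal C|/\log n)$, with unrestricted hypotheses, also appears in [6]. It can be far from the optimum: parity functions need no counterexample at all. To our knowledge, the only bound previously characterized for all classes is zero, which is learning with membership queries alone [14, 15].

We prove three things.

1. For every function $\kappa$, polynomial-query learning with at most $\kappa(c)$ counterexamples on each target $c$ is equivalent to having polynomial certificates of height $\kappa$ (Corollaries 1 and 2). There is no additive or multiplicative loss in $\kappa$.
2. If the class is Boolean and the learner is given a size bound, the optimum is a rank defined from the class alone. A quantum learner that succeeds with only inverse-polynomial probability cannot save a single counterexample (Corollary 3).
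3. For honest classes, constant bounds can be met in the polynomial hierarchy (Theorem 7). For circuit-described classes with $m$-bit representations, it is PSPACE-hard to approximate the rank, the total query complexity or the Littlestone dimension within $m^{1-\varepsilon}$ (Corollary 4). Schaefer [22] proved PSPACE-hardness of computing the Littlestone dimension exactly; see [20] for explicitly listed classes.

The number of membership queries is still determined only up to a polynomial.

Several ideas come from earlier work. Ordered teaching sets appear in recursive and preference-based teaching [27, 11], and are related to query learning in [12, 9]. Our rank is a finite analogue of the Cantor–Bendixson rank, which measures mind changes in inductive inference [2, 19]. The closure on which it is built appears in [8]. The quantum bound uses the hybrid argument of [5]. The hardness proof uses the interactive proofs of [18, 24, 25] and Fenwick's dyadic intervals [10].

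After the definitions in Section 2, we treat Boolean classes in Section 3 and general classes in Section 4. Section 5 concerns the rank and quantum learners, and Section 6 the polynomial hierarchy.

## 2 Definitions

We use the terminology of [15]. A *representation class* $\mathcal R$ is a set of strings over a finite alphabet, each denoting a *concept*, that is, a subset of $\Sigma^*$. We identify concepts with their characteristic functions. The *size* of a concept is the length of its shortest representation, or $\infty$ if it has none. Let $\mathcal C$ be the set of represented concepts and $\mathcal C_m$ the set of those of size at most $m$. Thus $|\mathcal C_m|\le 2^{O(m)}$.

In a *Boolean* class, each representation specifies a number $n$ and a function on $\{0,1\}^n$, and the learner is told $n$. We write $\mathcal C_{m,n}$ for the members of $\mathcal C_m$ on $n$ variables. A class is *honest* if representations can be recognized and evaluated in polynomial time.

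A membership query returns the value of the target at a chosen point. An equivalence query submits a representation $h$. The answer is "Yes" if $h$ denotes the target, and otherwise a *counterexample*, which is any point where they differ. A learner stops when it hears "Yes." Its number of equivalence queries is therefore one more than its number of counterexamples.

A learner is *polynomial-query* if at every stage the number of queries, and the total length of queries and counterexamples, are at most $P(m,n)$ for a fixed polynomial $P$. Here $m$ is the size of the target. The parameter $n$ is the number of variables in the Boolean case, and otherwise the length of the longest counterexample so far. Polynomials are taken to be nondecreasing. Learners are deterministic unless we say otherwise, and before Section 6 a learner may be any rule for choosing the next query.

For $\kappa:\mathcal C\to\mathbb N$, call $\mathcal R$ **$\kappa$-learnable** if some polynomial-query learner receives at most $\kappa(c)$ counterexamples on each target $c$, whichever counterexamples the teacher chooses.

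A Boolean class has *polynomial certificates* if there are polynomials $p,q$ with the following property. Every $f:\{0,1\}^n\to\{0,1\}$ of size greater than $p(m,n)$ has a set of at most $q(m,n)$ points on which no member of $\mathcal C_{m,n}$ agrees with $f$.

**Theorem A** [15]. *A Boolean class has a polynomial-query learner if and only if it has polynomial certificates. If it is also honest, it then has a polynomial-time learner with a $\Sigma_4^p$ oracle.*

The *sample* is the set of labeled points seen so far. If $V$ is a finite nonempty set of concepts consistent with the sample, $MAJ(V)$ denotes their pointwise majority. This function is also consistent with the sample, and any example contradicting it removes at least half of $V$.

## 3 Learning Boolean Concept Classes

Certificates let the learner refute, by membership queries, a hypothesis that is too large to submit. To save counterexamples, it should also test the hypotheses that it is able to submit. We ask that every other concept passing the test lie higher in a grading.

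**Polynomial certificates of height $\kappa$ (Boolean case).** The class has polynomial certificates, and there are a polynomial $t$, grades $\gamma(c)\in\{0,\dots,\kappa(c)\}$ and test sets $T(c)\subseteq\{0,1\}^n$ such that, for every $c\in\mathcal C$ on $n$ variables:

- $|T(c)|\le t(\operatorname{size}(c),n)$;
- every other $c'\in\mathcal C$ on $n$ variables that agrees with $c$ on $T(c)$ has $\gamma(c')>\gamma(c)$.

**Theorem 1.** *A Boolean class with polynomial certificates of height $\kappa$ is $\kappa$-learnable.*

**Proof.** Simulate the learner of Theorem A, passing its membership queries to the teacher. Screen each of its hypotheses $h$ as follows. Ask membership queries on $T(h)$. If the sample now contradicts $h$, give the simulated learner a counterexample from the sample. Otherwise submit $h$ to the teacher. The overhead is polynomial.

Let $h_1,\dots,h_j$ be the submitted hypotheses that fail, and let $h_{j+1}$ be the target $c$. After $h_i$ fails, the sample contains its values on $T(h_i)$ and a counterexample to it. Since $h_{i+1}$ is consistent with that sample, $\gamma(h_{i+1})>\gamma(h_i)$. Hence $j\le\gamma(c)\le\kappa(c)$. ∎

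No learner can do better than screening.

**Theorem 2.** *A $\kappa$-learnable Boolean class has polynomial certificates of height $\kappa$.*

**Proof.** Theorem A supplies polynomial certificates. Let $\gamma(c)\le\kappa(c)$ be the largest number of counterexamples in a run of the given learner on target $c$. Fix a run attaining it. Let $T(c)$ consist of its membership queries and counterexamples; there are polynomially many.

Suppose $c'\ne c$ agrees with $c$ on $T(c)$. Every answer in the run before the final "Yes" is valid for target $c'$. The final hypothesis denotes $c$, so on target $c'$ it draws another counterexample. Thus $\gamma(c')\ge\gamma(c)+1$. ∎

**Corollary 1.** *A Boolean class is $\kappa$-learnable if and only if it has polynomial certificates of height $\kappa$.*

For $\kappa=0$, each $T(c)$ must distinguish $c$ from all other concepts. This is the known characterization of learning with membership queries alone.

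## 4 Learning General Concept Classes

For concepts in $\Sigma^*$, the learner's budget grows with the counterexamples, and a hypothesis may match the majority only on short strings. We therefore grade all subsets of $\Sigma^*$ and let grades depend on the current bounds.

**Polynomial certificates of height $\kappa$ (general case).** There are a polynomial $p$ and grades $\gamma_{m,n}(f)\in\mathbb N$, defined for all $f\subseteq\Sigma^*$ and $m,n\ge1$. The grades are nondecreasing in $m$ and $n$, and $\gamma_{m,n}(c)\le\kappa(c)$ for $c\in\mathcal C$. For all $f,m,n$ there is a set $Q$ of strings, of total length at most $p(m,n)$, satisfying one of the following.

**(a)** No member of $\mathcal C_m$ agrees with $f$ on $Q$.

**(b)** Some representation $h$ with $|h|\le p(m,n)$ agrees with $f$ on $\Sigma^{\le n}$ and has this property: if $n'\ge n$, and $g\subseteq\Sigma^*$ agrees with $f$ on $Q$ but differs from $h$ somewhere on $\Sigma^{\le n'}$, then $\gamma_{m,n'}(g)>\gamma_{m,n}(f)$.

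Without the grades this is the certificate condition of [15], except that $Q$ may contain strings longer than $n$, as membership queries may.

**Theorem 3.** *A class with polynomial certificates of height $\kappa$ is $\kappa$-learnable.*

**Proof.** Start with $m=n=1$ and repeat the following round.

1. Increase $m$, if necessary, until the set $V$ of members of $\mathcal C_m$ consistent with the sample is nonempty.
2. Let $f=MAJ(V)$. Take the set $Q$ for $f,m,n$ and ask membership queries on it.
3. If (b) holds and all the answers agree with $f$, submit $h$. On receiving a counterexample $x$, replace $n$ by $\max(n,|x|)$.

We claim that after $j$ counterexamples, every $g$ consistent with the sample has $\gamma_{m,n}(g)\ge j$. This holds initially and survives any increase of the sample, $m$ or $n$. When $h$ is submitted, $f$ is consistent with the sample, so $\gamma_{m,n}(f)\ge j$. After a counterexample, condition (b) applies to every consistent $g$, which proves the claim for $j+1$. Applying the claim to the target $c$ gives $j\le\kappa(c)$.

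The value $m$ never exceeds $\operatorname{size}(c)$. Every round but the last removes at least half of $V$ or increases $n$. At any stage there have thus been $O(\operatorname{size}(c)^2+n)$ rounds, each of polynomial cost. Since $n$ increases at most $\kappa(c)$ times, the learner stops. ∎

**Theorem 4.** *A $\kappa$-learnable class has polynomial certificates of height $\kappa$.*

**Proof.** Fix a suitable learner with polynomial bound $P$. An *$(m,n)$-transcript* is an initial sequence of its queries, with answers, such that:

- no answer is "Yes," and all counterexamples have length at most $n$;
- when each query is asked, the earlier answers are valid for some target in $\mathcal C_m$.

Such a transcript has at most $P(m,n)$ queries and total length at most $P(m,n)+n$. Let $\gamma_{m,n}(f)$ be the largest number of counterexamples in an $(m,n)$-transcript whose answers are valid for $f$. These grades are nondecreasing, and $\gamma_{m,n}(c)\le\kappa(c)$ for $c\in\mathcal C$.

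Given $f,m,n$, take a longest transcript attaining $\gamma_{m,n}(f)$. Let $Q$ consist of its membership queries and counterexamples. If (a) fails, all its answers are valid for some member of $\mathcal C_m$, so the learner asks another query. By maximality, this is an equivalence query whose hypothesis $h$ agrees with $f$ on $\Sigma^{\le n}$. Moreover $|h|\le P(m,n)$.

For $g$ and $n'$ as in (b), append this query and a point of $\Sigma^{\le n'}$ where $g$ and $h$ differ. The result is an $(m,n')$-transcript valid for $g$, with one more counterexample. So (b) holds. ∎

**Corollary 2.** *A representation class is $\kappa$-learnable if and only if it has polynomial certificates of height $\kappa$.*

## 5 Learning with Randomness and Quantum Queries

We now give the learner a bound on the size of the target. The best grading then has an explicit description.

### 5.1 The Rank of a Class

Let $C\subseteq H$ be nonempty sets of functions on $\{0,1\}^n$, with $|C|\le2^M$ for an integer $M\ge1$. Targets come from $C$ and hypotheses from $H$. For an integer $q$, define $F_0\supseteq F_1\supseteq\cdots$ as follows.

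- $F_0$ consists of all functions $f$ such that on every set of at most $q$ points, some member of $C$ agrees with $f$.
- $F_{i+1}$ consists of all $f\in F_i$ such that on every set of at most $q$ points, some *other* member of $F_i$ agrees with $f$.

The **rank** is $\rho_q(C)=\sup\{i:F_i\neq\emptyset\}$. The inclusion $F_0\subseteq H$ says that every function outside $H$ has a certificate of size $q$. By induction on $i$, increasing $q$ can only shrink $F_i$.

**Theorem 5.** *If $F_0\subseteq H$ and $\rho_q(C)\le k$, then $C$ is learnable with at most $k$ counterexamples and $q(M+1)$ membership queries.*

**Proof.** Give each function $f$ a test set of at most $q$ points. For $f\notin F_0$, choose one on which no member of $C$ agrees with $f$. For $f\in F_i\setminus F_{i+1}$, choose one on which no other member of $F_i$ does.

In each round, let $f$ be the majority of the consistent members of $C$. Query its test set, and submit $f$ if all answers agree with it. Only members of $F_0\subseteq H$ can pass. Every round but the last removes at least half of the consistent concepts, so there are at most $M+1$ rounds.

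When a submitted $f\in F_i\setminus F_{i+1}$ fails, no member of $F_i$ remains consistent. The indices $i$ of failed hypotheses therefore decrease strictly. They are at most $k$, and they are positive because the target lies in $F_0$. ∎

A *quantum learner* may ask membership queries in superposition, through the map $|x,b\rangle\mapsto|x,b\oplus c(x)\rangle$. Its equivalence queries are classical. Randomized learners are a special case. For the converse it is enough to consider teachers whose replies are determined by the hypotheses submitted so far.

**Theorem 6.** *Suppose a quantum learner uses hypotheses from $H$ and makes at most $T$ queries. Suppose that for every target in $C$ and every teacher, with probability at least $\beta>0$ it hears "Yes" after at most $k$ counterexamples. Then $F_0\subseteq H$ and $\rho_q(C)\le k$ whenever*
$$q\ \ge\ 9(T+2)^4M(n+1)/\beta^2 .$$
*For a deterministic learner, $q\ge T$ suffices.*

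**Proof.** We may assume $k<T$. Run the learner on arbitrary functions $f$, stopping it after $T$ queries or at an illegal query. Let $\sigma_j(f)$ be the minimum, over teachers for $f$, of the probability that one of the first $j$ equivalence queries is answered "Yes." Then $\sigma_0=0$, and $\sigma_j$ is nondecreasing in $j$. By assumption, $\sigma_{k+1}(c)\ge\beta$ for all $c\in C$. Put $\theta=\beta/(T+2)$ and $\eta=\theta^2/(9T)$.

*Claim.* For every $f\in F_0$ and $j\ge0$ there is a set $Q$ of at most $q$ points such that every $g\in F_0\setminus\{f\}$ agreeing with $f$ on $Q$ satisfies
$$\sigma_{j+1}(g)\le\sigma_j(f)+\theta .$$

Fix a teacher $\tau$ attaining $\sigma_j(f)$. Regard $\tau$ as part of the algorithm and defer all measurements. Let $w_t(x)$ be the squared amplitude with which step $t$ is a membership query at $x$. Let $w(x)$ be $\sum_t w_t(x)$ plus the expected number of times $x$ is returned as a counterexample. Extend these weights additively to sets. The total weight $w$ is at most $T$.

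We first choose $Q$ so that every $g\in F_0$ agreeing with $f$ on $Q$ has $w(f\triangle g)\le\eta$. For a deterministic learner, take the support of $w$. In the quantum case $q>M$, so any $M+1$ points shattered by $F_0$ would be shattered by $C$, which is impossible. Sauer's lemma [21] gives
$$|F_0|\le(2^n+1)^M\le e^{M(n+1)}.$$
If $w=0$, take $Q=\emptyset$. Otherwise draw $q$ points independently, with probabilities proportional to $w$. A set of weight greater than $\eta$ is missed with probability less than $e^{-q\eta/T}\le e^{-M(n+1)}$. A union bound gives the required $Q$.

Now fix $g\neq f$ with $w(f\triangle g)\le\eta$. Let $E$ be the event that:

- each of the first $j$ hypotheses, as far as they exist, receives from $\tau$ a counterexample outside $f\triangle g$; and
- hypothesis $j+1$, if it exists, is not $g$.

On target $f$, the hypothesis $g$ would draw a counterexample in $f\triangle g$. So $E$ fails only if one of the first $j$ answers is "Yes" or some counterexample lies in $f\triangle g$. Hence $\Pr[E]\ge1-\sigma_j(f)-\eta$.

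Next answer membership queries by $g$, while keeping $\tau$. By the hybrid argument [5], which replaces the oracle one call at a time, the final state moves in Euclidean norm by at most
$$2\sum_{t\le T}\sqrt{w_t(f\triangle g)}\ \le\ 2\sqrt{T\eta}\ =\ 2\theta/3 .$$
This also bounds the change in $\Pr[E]$. Since $\eta\le\theta/3$, we now have $\Pr[E]\ge1-\sigma_j(f)-\theta$.

Finally, take a teacher for $g$ that copies $\tau$ whenever $\tau$ gives a counterexample valid for $g$. The event $E$ depends only on the first $j+1$ hypotheses, and on $E$ the first $j$ replies are copied. So its probability is unchanged. On $E$, none of the first $j+1$ hypotheses is $g$. This proves the claim.

Suppose $f\in F_0\setminus H$. Then $\sigma_T(f)=0$. Some $c\in C$ agrees with $f$ on the set given by the claim for $j=T$, and $c\ne f$. Thus $\sigma_{k+1}(c)\le\sigma_{T+1}(c)\le\theta<\beta$, a contradiction.

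Suppose $f_0\in F_{k+1}$. The claim and the definition of the sets $F_i$ give, successively, functions $f_j\in F_{k+1-j}$ with $\sigma_j(f_j)\le j\theta$ for $j\le k+1$. If $f_{k+1}\in C$, let $c=f_{k+1}$. Otherwise one more application of the claim gives $c\in C$ with $\sigma_{k+2}(c)\le(k+2)\theta$. In both cases $\sigma_{k+1}(c)\le(T+1)\theta<\beta$, again a contradiction. ∎

**Corollary 3.** *Let $\mathcal R$ be a Boolean class and $k(m,n)$ any function into $\mathbb N$. For learners that are given $m$ and $n$ and have a target in $\mathcal C_{m,n}$, the following are equivalent.*

1. *$\mathcal R$ has polynomial certificates, and for some polynomial $q$ we have $\rho_{q(m,n)}(\mathcal C_{m,n})\le k(m,n)$ whenever $\mathcal C_{m,n}\neq\emptyset$.*
2. *Some deterministic polynomial-query learner always succeeds with at most $k(m,n)$ counterexamples.*
3. *Some quantum polynomial-query learner succeeds with at most $k(m,n)$ counterexamples with probability at least $1/\mathrm{poly}(m,n)$.*

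*If $\mathcal R$ has polynomial certificates, the learner in (3) may even use arbitrary functions as hypotheses, at unit cost.*

**Proof.** Theorem 5, with $q$ large enough for both conditions in (1), shows that (1) implies (2). Clearly (2) implies (3). Theorem 6, with $H$ the concepts of suitable polynomial size, shows that (3) implies (1). For the last sentence, let $H$ contain all functions. ∎

The size bound cannot be omitted. Consider the zero function, with a short representation, together with all balanced functions, represented by truth tables. Without a size bound, a deterministic polynomial-query learner needs a counterexample on some target when $n$ is large. One random membership query avoids this with probability at least $1/2$.

### 5.2 An Application

The following lemma gives lower bounds on the rank.

**Lemma 1.** *Let $C\supseteq G_0\supseteq\dots\supseteq G_k\ne\emptyset$. Suppose that for each $i<k$ and $f\in G_{i+1}$ there are more than $q$ functions $g\in G_i$ for which the sets $f\triangle g$ are nonempty and pairwise disjoint. Then $\rho_q(C)\ge k$.*

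**Proof.** Any $q$ points miss one of these sets. By induction, $G_i\subseteq F_i$. ∎

As an illustration, take disjoint sets $S_1,\dots,S_j$ of $t$ variables each. Let $f_{S_1,\dots,S_j}(x)=1$ if, for some $i\le j$, the variables outside $S_1\cup\dots\cup S_{i-1}$ that $x$ sets to zero are exactly those of $S_i$.

This function has a decision tree with at most $2n$ leaves. The tree rejects if a variable outside all the sets is zero. It then reads $S_j,S_{j-1},\dots,S_1$, accepting on an all-zero set, rejecting on a mixed set, and continuing on an all-one set. It rejects if it reaches the end.

Different choices of $S_{j+1}$ change the function on disjoint nonempty sets. Put $k=\lfloor n/2t\rfloor$ and let $G_i$ contain the functions with $j\le k-i$. Lemma 1 gives rank at least $k$ for $q<\binom{\lceil n/2\rceil}{t}$. Taking $t$ constant, every polynomial-query learner for these trees, even a quantum one, needs $\Omega(n)$ counterexamples. The same follows for the CDNF class of [15], which contains them.

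## 6 Learning Honest Classes in the Polynomial Hierarchy

### 6.1 Constant Bounds

For an honest class with a given size bound, optimal learning is a game of polynomial length. A PSPACE oracle therefore suffices to meet any bound allowed by Corollary 3. Constant bounds need less.

**Theorem 7.** *If an honest Boolean class satisfies the conditions of Corollary 3 with constant $k$, then, given $m$ and $n$, it is learnable with at most $k$ counterexamples in polynomial time with an oracle in the polynomial hierarchy.*

**Proof.** Every member of $F_0$ has a representation of polynomial length. Unwinding the definitions expresses "$h$ denotes a member of $F_i$" with $O(i+1)$ alternations of polynomially bounded quantifiers. An oracle in the hierarchy can thus find the test sets of Theorem 5 by prefix search. Use them to screen the polynomial-time learner of Theorem A, as in Theorem 1. The count in Theorem 5 applies to the submitted hypotheses. ∎

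### 6.2 Unbounded Rank

A circuit $E(r,x)$ with $|r|=m$ *describes* the class $\{E(r,\cdot):r\in\{0,1\}^m\}$. Its certificate size determines its total query complexity within a factor $O(m)$ [15]. We show that improving this factor to $m^{1-\varepsilon}$, or approximating the rank that well, is PSPACE-hard.

**Theorem 8.** *For every $\varepsilon>0$ there are $\delta>0$ and a polynomial-time map from quantified Boolean formulas $\psi$ to circuits, describing classes $C_\psi$ with $m\ge|\psi|$, such that:*

1. *every function outside $C_\psi$ has a certificate of size at most 2;*
2. *if $\psi$ is false, $C_\psi$ is learnable with at most $m^\varepsilon$ proper equivalence queries and no membership queries;*
3. *if $\psi$ is true, $\rho_q(C_\psi)\ge m^{1-\varepsilon}$ for all $q<2^{m^\delta}$.*

The concepts will be prefixes of accepted transcripts of an interactive proof for $\psi$. Ordinary soundness does not suffice, because the teacher chooses the challenges as well as the messages. Lemma 3 shows that for false $\psi$, almost every challenge in *every* accepted transcript comes from a short list. We then nest the construction, so that most messages become parts of challenges.

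**Lemma 2** [24, 25]. *For $\psi$ with $s$ variables there are $s$-variate polynomials $P_0,\dots,P_J$ over $GF(2)$, of total degree at most $D$, where $1\le J,D\le\mathrm{poly}(|\psi|)$, such that $P_0$ is the constant truth value of $\psi$. Over any finite field of characteristic 2, $P_J$ can be evaluated in polynomial time, and for $j<J$,*
$$P_j(z)=\Phi_j\bigl(z,P_{j+1}(z'),P_{j+1}(z'')\bigr),$$
*where $\Phi_j$ and the maps $(j,z)\mapsto z',z''$ are computable in polynomial time.*

**Proof.** Assume $\psi$ is prenex with a 3-CNF matrix, and let $P_J$ arithmetize the matrix. Write $P^0,P^1$ for the restrictions of $P$ to $x_i=0,1$. Linearizing $x_i$ replaces $P$ by $(1-x_i)P^0+x_iP^1$. Quantifying $x_i$ replaces it by $P^0P^1$ or by $1-(1-P^0)(1-P^1)$.

Working from the innermost quantifier outward, linearize all $s$ variables and then apply the quantifier. This produces $P_{J-1},\dots,P_0$, with $J=s(s+1)$. No individual degree exceeds the larger of 2 and the degree of $P_J$. ∎

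**Lemma 3.** *Let $B=2^b\ge2$ and $2^\ell\ge2bB$. There is a test, running in time $\mathrm{poly}(|\psi|,B,\ell)$, on strings $w_1y_1\cdots w_By_B$. Here each challenge $w_t$ has $\ell$ bits, each message $y_t$ has a prescribed positive length, and the total length is at most $5JD(b+1)^2B\ell$. The test has these properties.*

*(a) If $\psi$ is true, some rule for choosing $y_t$ from $w_1,\dots,w_t$ passes the test for all challenges.*

*(b) If $\psi$ is false, there are sets $Z_t\subseteq\{0,1\}^\ell$ of size at most $2bBD$, each depending only on the blocks $w_1y_1,\dots,w_{t-1}y_{t-1}$, such that every string passing the test has $w_t\notin Z_t$ for at most $J$ values of $t$.*

**Proof.** Identify $\{0,1\}^\ell$ with $\mathbb F=GF(2^\ell)$, which can be constructed deterministically in time $\mathrm{poly}(\ell)$ [26]. Fix distinct $\alpha_1,\dots,\alpha_{2bB}\in\mathbb F$.

Let $\lambda(t)$ be the largest power of 2 dividing $t$, and let $I_t=\{t-\lambda(t)+1,\dots,t\}$. Repeatedly removing the lowest 1 in the binary expansion of $t-1$ partitions $\{1,\dots,t-1\}$ into intervals $I_u$, $u\in A_t$, with $|A_t|\le b$. Also $\sum_{t\le B}\lambda(t)\le(b+1)B$, since each power of 2 contributes at most $B$.

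A *claim of level $j$* is a pair $(z,v)\in\mathbb F^s\times\mathbb F$. It is *true* if $P_j(z)=v$. Block 1 creates the claim $(0,1)$ of level 0. Each block $t$ is processed as follows.

1. For each $j<J$ and $u\in A_t$, put $z=\Gamma_{j,u}(w_t)$, where $\Gamma_{j,u}$ and $g_{j,u}$ come from step 2 of block $u$. The message supplies $v',v''\in\mathbb F$. Check that $g_{j,u}(w_t)=\Phi_j(z,v',v'')$, and create the claims $(z',v')$ and $(z'',v'')$ of level $j+1$.
2. For each $j<J$, list the claims $(z_1,v_1),\dots,(z_N,v_N)$ of level $j$ created in the blocks of $I_t$. Here $N\le2b\lambda(t)$. Let $\Gamma_{j,t}:\mathbb F\to\mathbb F^s$ be the curve of degree less than $N$ with $\Gamma_{j,t}(\alpha_i)=z_i$, or the zero curve if $N=0$. The message supplies a polynomial $g_{j,t}$ of degree less than $2b\lambda(t)D$. Check that $g_{j,t}(\alpha_i)=v_i$ for all $i\le N$.
3. Check directly that the new claims of level $J$ are true.

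The messages contain at most $2JbB+2JbD(b+1)B$ field elements in all, which gives the length bound. For (a), supply the true values and $g_{j,t}=P_j\circ\Gamma_{j,t}$.

For (b), put $Z_1=\emptyset$. Let $t>1$, and suppose the earlier blocks pass their checks; otherwise $Z_t$ is irrelevant. The initial claim is false, so there is a largest level $j$ at which those blocks created a false claim. By step 3, $j<J$. Such a claim was created in $I_u$ for some $u\in A_t$, and step 2 shows that $g_{j,u}\ne P_j\circ\Gamma_{j,u}$. Let $Z_t$ be the set of roots of their difference. It has fewer than $2bBD$ elements.

If $w_t\notin Z_t$ and block $t$ passes, then $\Phi_j(z,v',v'')\ne P_j(z)$ for $z=\Gamma_{j,u}(w_t)$. One of the two new claims of level $j+1$ is then false. The largest false level never decreases and stays below $J$, so this happens for at most $J-1$ values $t>1$. ∎

**Proof of Theorem 8.** Choose an integer $d\ge1$ with $(2d+1)/(d^2+d+2)\le\varepsilon$. Choose a power of two $K\le\mathrm{poly}(|\psi|)$, larger than $|\psi|$ and than a suitable constant depending on $d$, such that
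$$K\ge5JD(b+1)^2,\qquad\text{where } B=2^b=K^d .$$
This implies $K\ge\log_2(2bBD)+2$. Put $m=K^{d^2+d+2}$ and $\delta=1/(d^2+d+2)$, so that $m^\delta=K$.

*The words.* We define sets $W_i\subseteq\{0,1\}^{\ell_i}$, each with a fixed division of the positions into consecutive *symbols*. Let $W_0=\{0,1\}^K$, regarded as a single *free* symbol. Let $W_{i+1}$ consist of the strings $w_1y_1\cdots w_By_B$ that pass the test of Lemma 3 with $\ell=\ell_i$ and have every $w_t\in W_i$. Each $w_t$ keeps its division into symbols, and each $y_t$ is one symbol, which is not free.

We have $\ell_{i+1}\le KB\ell_i$, so $\ell_d\le K^{d^2+d+1}$. A word of $W_d$ has $B^d=K^{d^2}\ge m^{1-\varepsilon}$ free symbols. Membership in $W_d$ is decidable in polynomial time.

*The class.* Prefixes will always consist of whole symbols. Let $\mathcal T$ contain the empty prefix and all prefixes of words of $W_d$. Encode a prefix as a point of $\{0,1\}^{\ell_d+1}$ by appending $10\cdots0$. For $v\in\mathcal T$, let $c_v$ be the set of prefixes of $v$, and put $C_\psi=\{c_v:v\in\mathcal T\}$.

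Represent $c_v$ by a word of $W_d$ extending $v$, together with the length of $v$, padded to $m$ bits. Let all other strings represent the concept of the empty prefix. A circuit describing this class can be built in polynomial time.

*Property 1.* Suppose $f$ agrees with some concept on every set of at most two points. Then $f$ contains the empty prefix, lies within $\mathcal T$, is closed under prefixes, and contains no two incomparable prefixes. Hence $f\in C_\psi$.

*Property 3.* Let $\psi$ be true. By Lemma 3(a) and induction, there is a rule that determines each non-free symbol from the earlier symbols and yields a word of $W_d$ for all values of the free symbols.

Consider the prefixes $v$ that obey this rule and either are complete words or end just before a free symbol. Let $G_i$ contain those $c_v$ for which at least $i$ free symbols remain. If $c_v\in G_{i+1}$, the $2^K$ values of the next symbol lead to $2^K$ members of $G_i$. Their differences from $c_v$ are nonempty and disjoint. Lemma 1 gives $\rho_q(C_\psi)\ge B^d$ for $q<2^K$.

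*Property 2.* Let $\psi$ be false. A *predictor* maps each proper prefix to a guess for the next symbol. We construct predictors making at most $e_i$ errors on every word of $W_i$, starting from $e_0=1$.

The predictor for $W_{i+1}$ treats block $t$ as follows. While the part of $w_t$ read so far matches some members of $Z_t$, it guesses their most frequent next symbol. Each error removes at least half of these members, so there are at most $\log_2(2bBD)+1$ such errors. Once no member matches, it uses the predictor for $W_i$ on the rest of $w_t$. By Lemma 3(b), this occurs in at most $J$ blocks. The message $y_t$ costs at most one more error. We may therefore take
$$e_{i+1}=Je_i+B\bigl(\log_2(2bBD)+2\bigr)\le K(e_i+B).$$
It follows that $e_d\le3BK^d=3K^{2d}$.

Let the target be $c_v$. One equivalence query decides whether a given $u\in\mathcal T$ is a prefix of $v$. Indeed, if $c_u$ draws a counterexample $x$, then $u$ is a prefix of $v$ exactly when $x$ properly extends $u$.

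The learner maintains a known prefix $u$ of $v$, initially empty. It extends $u$ by the predictor's guesses for as long as the result stays in $\mathcal T$. By binary search along this path, it finds the longest $u'$ that is a prefix of $v$, and submits $c_{u'}$. Any counterexample is a longer prefix of $v$, and becomes the new $u$. In that case the predictor errs on the symbol of $v$ following $u'$, by the maximality of $u'$.

Different rounds expose different errors, so there are at most $e_d+1$ rounds. The number of queries is at most
$$(e_d+1)\bigl(\lceil\log_2(\ell_d+1)\rceil+1\bigr)\le K^{2d+1}\le m^\varepsilon .\qquad∎$$

**Corollary 4.** *For every $\varepsilon\in(0,1/2)$ and each of the following parameters of a circuit-described class, it is PSPACE-hard to distinguish values at most $m^\varepsilon$ from values at least $m^{1-\varepsilon}$: the rank $\rho_m$, the optimal total number of queries, and the Littlestone dimension.*

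**Proof.** The Littlestone dimension is at most $m$, and equals the optimal number of counterexamples with arbitrary hypotheses and no membership queries [17]. For large $\psi$ we have $m+1<2^{m^\delta}$. Now apply Theorem 8 and the deterministic case of Theorem 6. ∎

**Corollary 5.** *Let $a,\alpha>0$. Suppose a deterministic polynomial-time algorithm with oracle $A$ takes a circuit describing a class with certificates of size 2, and learns the class with at most $Q^am^{1-\alpha}$ counterexamples, where $Q$ is the optimal total number of queries. Then $\mathrm{PSPACE}\subseteq\mathrm{NP}^A$, even if the algorithm uses arbitrary circuits as hypotheses.*

**Proof.** Apply Theorem 8 with a rational $\varepsilon<\alpha/(a+1)$. If $\psi$ is false, every run receives fewer than $m^{1-\varepsilon}$ counterexamples. If $\psi$ is true and large, the algorithm makes fewer than $2^{m^\delta}$ queries, so by Theorem 6 some run receives at least $m^{1-\varepsilon}$. An $\mathrm{NP}^A$ machine guesses the target and the counterexamples of such a run and checks them. ∎

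## 7 Conclusions

Graded certificates determine exactly how many counterexamples a polynomial-query learner needs. For Boolean classes with a known size bound, that number is the same for deterministic, randomized and quantum learners. Unless the polynomial hierarchy equals PSPACE, no parameter computable in the hierarchy approximates it within $m^{1-\varepsilon}$.

Two questions remain. The first is the dual problem: with polynomially many proper equivalence queries available, what determines the least number of membership queries? The second concerns Corollary 5, which applies to algorithms that receive the class as input. We do not know whether the same obstruction can be proved for a single fixed honest class of small query complexity.
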